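# Seven-Vertex Blossoms Make the Matching Relaxation as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan's scaling algorithm for maximum weight perfect matching treats small and large blossoms separately. We ask what problem remains if large blossoms are forbidden, that is, if Edmonds' linear program keeps only the odd sets with at most $\tau$ vertices. This relaxation is half-integral for $\tau\le 3$, and integral for even $n$ and $\tau\ge n/2$. We show that for every fixed odd $\tau\ge7$, every rational polytope is affinely isomorphic to the relaxation of a graph of maximum degree at most 6. The graph is built in linear time, so solving the relaxation exactly is as hard as general linear programming. Feasibility is P-complete already for $\tau=5$, and exact optimization is NP-hard under Turing reductions at Duan's threshold $\tau\approx\sqrt n$. In contrast, from any weighted graph with a perfect matching one can delete at most $n/(\tau+2)$ vertices so that small blossoms certify an optimal perfect matching of the rest. This bound is tight.

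## 1 Introduction

The maximum weight perfect matching (MWPM) problem asks for the heaviest set of edges covering every vertex exactly once. Edmonds [10] solved it with a linear program that has one inequality for each odd vertex set. His algorithm gives positive dual values only to certain nested odd sets, called blossoms. Bipartite graphs need no blossoms, and there the problem takes almost-linear time for polynomially bounded weights [4].

For general graphs with $n$ vertices, $m$ edges and integer weights at most $N$, Gabow and Tarjan [12] gave a scaling algorithm whose hardest part is dismantling the blossoms of the previous scale. Duan [8] simplified this by calling a blossom *large* if it has more than $\sqrt n$ vertices. Small blossoms are repaired by local searches. Large ones are dissolved outright, which is affordable because their total dual value is $O(n)$. To keep that total low, each scale stops early and matches the leftover vertices to artificial ones, $O(\sqrt n\log(nN))$ in all. Duan, Pettie and Su [9] developed this into an $O(m\sqrt n\log(nN))$ algorithm.

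It is then natural to ask whether the large blossoms are the whole difficulty. Let $P_\tau(G)$ be Edmonds' relaxation restricted to odd sets with at most $\tau$ vertices. Is optimizing over $P_\tau(G)$ a flow-like or matching-like problem? And how many artificial vertices does it take to do without large blossoms altogether?

The first cases are encouraging. $P_1$ reduces to bipartite matching. Cornuéjols and Pulleyblank [5] showed that $P_3$ is half-integral and gave a combinatorial algorithm for it. For fixed $\tau$, Pap [19] optimizes over the half-integral points of $P_\tau$ in strongly polynomial time. The version of $P_\tau$ for non-perfect matchings is the standard $(1+O(1/\tau))$-approximation of the matching polytope [1]. It is known that half-integrality fails for pentagons [21, Chapter 30], and that it can fail for a laminar family of odd sets [2]. We know of no result on how complicated $P_\tau$ can be.

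**Our Result** We show that $P_\tau$ can be as complicated as any rational polytope. Throughout, $\tau$ is odd.

- For fixed $\tau\ge7$, every rational polytope is affinely isomorphic to some $P_\tau(G)$, by a linear-time reduction (Theorem 3.6). Deciding whether small odd sets can certify a given MWPM is P-complete (Theorem 4.1).
- For fixed $\tau\ge5$, deciding whether $P_\tau(G)$ is nonempty is P-complete. Even for $0/1$ weights, the optimum can have denominator $3^{\Omega(n/\tau)}$, so duals of the granularity used by scaling algorithms cannot attain it (Theorem 4.3).
- For $\tau\approx\sqrt n$, exact optimization is NP-hard under Turing reductions. Under the Exponential Time Hypothesis (ETH), the trivial exponent $O(\tau)$ in the running time is optimal (Theorem 4.5).
- If $G$ has a perfect matching, then for any weights, deleting at most $n/(\tau+2)$ suitable vertices makes large blossoms unnecessary. This bound is tight (Theorem 5.2).

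The last result needs fewer than $\sqrt n$ artificial vertices at Duan's threshold, independently of $N$, although our procedure is slower than his. We leave open whether the linear-time reduction exists for $\tau=5$.

The main tool is a graph on $\tau+2$ vertices whose small odd sets force two outgoing edges to carry the same value. Encoding linear programs by equal flows goes back to Itai [15]. Related universality and hardness theorems are due to De Loera and Onn [6], Průša and Werner [20], and Ding, Kyng and Zhang [7], and our preprocessing follows their pattern. The procedure for Theorem 5.2 adapts the half-integral primal-dual method [5, 2]. The case $\tau=1$ of that theorem is closely related to the vertex stabilizers of Koh and Sanità [17].

**Organization** Section 2 defines the relaxation and recalls Edmonds' search. Section 3 gives the reduction from linear programming. Section 4 proves the other hardness results, and Section 5 treats artificial vertices.

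## 2 Definitions and Basics

Let $G=(V,E)$ have edge weights $w$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$ and $\delta(S)$ the set of edges leaving $S$. We write $x(F)=\sum_{e\in F}x(e)$. A vertex set is *small* if it has at most $\tau$ vertices, and *large* otherwise.

### 2.1 The relaxation

The polytope $P_\tau(G)$ consists of all $x\ge0$ that satisfy the *degree equations* $x(\delta(v))=1$ for $v\in V$, and

$$x(E(S))\le \frac{|S|-1}{2}\qquad\text{for every small odd set } S. \tag{1}$$

Given the degree equations, (1) is equivalent to $x(\delta(S))\ge1$. So for even $n$ and $\tau\ge n/2$, complementation gives all of Edmonds' inequalities.

The dual program has variables $y(v)$ for vertices and $z(S)\ge0$ for small odd sets. It minimizes $\sum_v y(v)+\sum_S z(S)(|S|-1)/2$ subject to

$$yz(u,v):=y(u)+y(v)+\sum_{S\ni u,v}z(S)\ \ge\ w(u,v)\qquad\text{for all }(u,v)\in E.$$

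A *small certificate* for a perfect matching $M$ is a feasible dual solution of value $w(M)$. It exists if and only if $M$ is optimal over $P_\tau(G)$. We do not require its support to be laminar.

The following fact is standard.

**Lemma 2.1.** *Let $x\ge0$ satisfy the degree equations. A smallest odd set $S$ violating (1) induces a 2-connected subgraph.*

*Proof.* Clearly $|S|\ge3$, and every set $X$ has $x(E(X))\le|X|/2$. If $G[S]$ is disconnected, add (1) for an odd component to this bound for the rest. This gives (1) for $S$, a contradiction.

Suppose $v$ is a cut vertex, and split $S-v$ into nonempty sets $X,Y$ with no edge between them. If both are even, add (1) for $X+v$ and $Y+v$. If both are odd, add (1) for $X$ and $Y$ to the degree equation of $v$. Either way we get (1) for $S$. ■

### 2.2 Blossoms and Edmonds' search

This subsection is used only in Section 5. Blossoms, bases and blossom edges are defined as in [8, 10]. A *root* blossom is a maximal one, possibly a single vertex, and it is *free* if its base is unmatched. Let $\Omega$ be a nested family of blossoms, of any size, for a matching $M$. The state $(M,\Omega,y,z)$ is *valid* if $z\ge0$ is supported on $\Omega$ and $yz(e)\ge w(e)$ for all edges, with equality on matching edges and blossom edges.

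Edmonds' search grows an alternating tree of root blossoms from one free root blossom. It may shrink tree nodes into a new outer blossom with $z=0$, dissolve an inner blossom with $z=0$, or adjust the duals of tree nodes. These steps keep the state valid. If $G$ has a perfect matching, the search ends with a tight augmenting path to another free root blossom, and augmenting along it keeps the state valid [10]. One search takes $O(m+n\log n)$ time [11].

## 3 The Reduction from Linear Programming

### 3.1 Gadgets

Let $k\in\{1,2\}$ and $\tau\ge2k+3$. The *$k$-gadget* $H$ starts from an odd cycle $C=v_0v_1v_2\cdots$ of length $\tau+2-2k\ge5$. For $i=1,\dots,k$, add an *ear* $v_{2i-2}\,a_i\,b_i\,v_{2i}$ with two new vertices $a_i,b_i$. Thus $H$ has $\tau+2$ vertices.

Call $g_i=v_{2i-1}$ the $i$-th *gauge*, and $c=v_2$ the *control*. These are the *ports* of $H$. The *arc* is the path of $C$ from $v_{2k}$ to $v_0$ that avoids the gauges. It has an odd number of edges. Put

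$$S_i=\{v_{2i-2},g_i,v_{2i},a_i,b_i\},\qquad T_i=V(H)\setminus\{a_i,b_i\}.$$

Both sets are small and odd.

A *wire* is a path of $\tau$ edges with distinct ends and new inner vertices. Under the degree equations its edges carry $d,1-d,\dots,d$ for some $d\in[0,1]$, which we call its *value*. An *assembly* is a graph made of disjoint gadgets and extra vertices, joined by wires. Wires end only at extra vertices and ports, with at most one wire at each port. Let $d(v)$ be the value of the wire at port $v$, or $0$ if there is none.

We define two assignments on a gadget. Let $\mu=1/(k+2)$.

- In $x^0$, the edges $a_ib_i$ and the perfect matching of the path $C-c$ get 1, and all other edges get 0. Here $d(c)=1$ and $d(g_i)=0$.
- In $x^1$, each ear and the arc get $\mu,1-\mu,\dots,\mu$. The edge $g_ic$ gets $\mu$, and the other cycle edge at $g_i$ gets $1-2\mu$. Here $d(c)=0$ and $d(g_i)=\mu$.

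Both satisfy the degree equations, and both have $x(E(S_i))=2$. For $t\in[0,1]$, the gadget is *in state $t$* if it carries $(1-t)x^0+tx^1$. In that case

$$d(c)=1-t,\qquad d(g_i)=\frac{t}{k+2}.$$

**Lemma 3.1.** *Let $G$ be an assembly and $x\in P_\tau(G)$. Every $k$-gadget satisfies*

$$d(c)+\frac{k+2}{k}\sum_{i=1}^k d(g_i)\ \ge\ 1, \tag{2}$$

*with equality if and only if it is in some state $t$.*

*Proof.* Let $s=d(c)+\sum_j d(g_j)$. Every edge of $H$ lies in $S_i$ or in $T_i$. Only the two cycle edges at $g_i$ lie in both, and together they carry $1-d(g_i)$. Hence

$$\frac{\tau+2-s}{2}=x(E(H))=x(E(S_i))+x(E(T_i))-(1-d(g_i))\le 2+\frac{\tau-1}{2}-1+d(g_i).$$

That is, $s+2d(g_i)\ge1$. Averaging over $i$ gives (2). Every state satisfies (2) with equality.

Conversely, suppose equality holds in (2). Then $s+2d(g_i)=1$ and $x(E(S_i))=2$ for every $i$. So the $d(g_i)$ are all equal, and their common value is $t/(k+2)$, where $t=1-d(c)$.

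The $i$-th ear carries $u,1-u,u$ for some $u$, and $x(E(S_i))=2$ forces $u=d(g_i)$. Since $C$ is odd, the degree equations then determine its edges uniquely. State $t$ satisfies all these equations, so the gadget is in state $t$. ■

**Lemma 3.2.** *Let $G$ be an assembly, and let $x\ge0$ satisfy the degree equations. If every gadget is in some state, then $x\in P_\tau(G)$.*

*Proof.* By Lemma 2.1, it suffices to check (1) for small odd sets $S$ that induce 2-connected subgraphs. A cycle using a wire has more than $\tau$ vertices, so $S$ lies in a single gadget $H$. Since $x^0$ is a matching, it satisfies (1). By convexity we need only check $x^1$.

If $G[S]$ avoids the edges of the arc, then $S$ is some $S_i$. Otherwise it contains the whole arc, and it arises from $H$ by deleting, for each $i$, at most one of $\{g_i\}$ and $\{a_i,b_i\}$. The small odd sets of this kind are the $T_i$ and, when $k=2$, the graph $H$ without both ears and the graph $H$ without both gauges.

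Under $x^1$, the whole gadget carries $(\tau+2-k\mu)/2$. Each ear carries $1+\mu$, and the cycle edges at each gauge carry $1-\mu$. Thus $x^1(E(S_i))=2$ and

$$x^1(E(T_i))=\frac{\tau-(k+2)\mu}{2}=\frac{\tau-1}{2}.$$

For $k=2$, deleting both ears leaves $\tau-2$ vertices carrying $\tau/2-7/4\le(\tau-3)/2$. Deleting both gauges leaves $\tau$ vertices carrying $\tau/2-3/4\le(\tau-1)/2$. ■

### 3.2 Additive form

Let $Q=\{\xi\in\mathbb R^r: A\xi=b,\ \xi\ge0\}$, where $A$ and $b$ are integral. By translating, adding slack variables and clearing denominators, every rational polytope is affinely isomorphic to such a set.

Let $L$ be the number of rows and columns plus the total bit length of the nonzero entries of $A$ and $b$. The product of $1+|a|$ over all these entries $a$ is at most $2^L$. So by Cramer's rule, all coordinates of the vertices of $Q$ are at most $2^L$.

**Lemma 3.3.** *In $O(L)$ time we can construct $O(L)$ equations of the form $\alpha+\beta=\gamma$, whose variables include $\eta_0$ and $\eta=(\eta_1,\dots,\eta_r)$, with the following properties. The values $(\eta_0,\eta)$ extend to a solution if and only if $A\eta=\eta_0b$. In a solution, each variable equals a fixed linear form in $(\eta_0,\eta)$ whose coefficients are nonnegative and sum to at most $2^L$.*

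*Proof.* The equation $o+o=o$ creates a zero. Move terms in each row of $A\eta=\eta_0b$ so that both sides have nonnegative coefficients. Compute each term by doubling and adding, with a new variable for each intermediate result. Add up the two sides into variables $\alpha,\beta$, using $o$ for an empty sum, and impose $\alpha+o=\beta$. Finally, add $\eta_j+o=\eta_j$ for $0\le j\le r$, so that every variable occurs. ■

### 3.3 The main procedure

Let $\tau\ge7$. All gadgets here are 2-gadgets.

- **Scaling.** Take the system of Lemma 3.3. Add variables $u_0,\dots,u_{2L-1}$, write $u_{2L}=\eta_0$, and add the equations $u_i+u_i=u_{i-1}$ for $1\le i\le 2L$ and $u_0=1$. Restrict all variables to $[0,1]$.

- **Balancing.** Give every occurrence of a variable its own *copy* $t\in[0,1]$. Each copy has two *literals*, $t$ and $\bar t=1-t$. Replace the system by the following *rows*.
  1. For a variable with copies $t_1,\dots,t_h$, the rows $t_i+\bar t_{i+1}=1$, with indices modulo $h$.
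  2. For an equation $\alpha+\beta=\gamma$ with copies $t,t',t''$, the rows $t+t'+\bar t''=1$ and $\bar t+\bar t'+t''=2$.
  3. For the equation $u_0=1$ with copy $t$, the rows $t=1$ and $\bar t=0$.

  Let $K$ be the number of copies, $\rho$ the number of rows, and $\kappa_R$ the right-hand side of row $R$. Every literal occurs exactly twice. The right-hand sides of the first type sum to $K$, and so do those of the other two types together. Thus $\sum_R\kappa_R=2K$.

- **Wiring.** Create a gadget $H_\lambda$ for each literal $\lambda$, and $2\rho-K$ further *constant* gadgets.
  1. For each copy $t$, create a *switch vertex* and wire it to the controls of $H_t$ and $H_{\bar t}$.
  2. For each row $R$, create a *row vertex*. Wire it to one gauge of $H_\lambda$ for each literal $\lambda$ in $R$, and to $4-\kappa_R$ gauges of constant gadgets.

  Since $\sum_R(4-\kappa_R)=2(2\rho-K)$, we can use every gauge exactly once. The controls of the constant gadgets get no wire.

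Call the resulting assembly $G$. For $1\le j\le r$, choose a copy $t$ of $\eta_j$, and let $e_j$ be the wire edge at one gauge of $H_t$.

### 3.4 Correctness

**Lemma 3.4.** *For every $x\in P_\tau(G)$, every gadget is in some state.*

*Proof.* There are $2K+(2\rho-K)=K+2\rho$ gadgets. By Lemma 3.1, each satisfies $d(c)+2d(g_1)+2d(g_2)\ge1$.

The degree equations at the switch vertices show that the values $d(c)$ sum to $K$. Those at the row vertices show that the values $d(g_i)$ sum to $\rho$. So the left-hand sides sum to exactly $K+2\rho$, and every inequality is tight. Now apply the equality case of Lemma 3.1. ■

**Lemma 3.5.** *Reading off the states of the gadgets $H_t$ is a bijection from $P_\tau(G)$ to the solutions of the scaled system.*

*Proof.* Let $x\in P_\tau(G)$, and let $\sigma_\lambda$ be the state of $H_\lambda$. A constant gadget has $d(c)=0$, so it is in state 1. The degree equation of a switch vertex says $(1-\sigma_t)+(1-\sigma_{\bar t})=1$, that is, $\sigma_{\bar t}=1-\sigma_t$. The degree equation of a row vertex says

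$$\sum_{\lambda\in R}\frac{\sigma_\lambda}{4}+\frac{4-\kappa_R}{4}=1,$$

which is row $R$. The rows say exactly that all copies of a variable agree and that the scaled system holds. The states determine all wires, and hence $x$.

Conversely, given a solution, put each $H_\lambda$ in state $\lambda$ and each constant gadget in state 1, and set the wires accordingly. The same calculations verify the degree equations. Lemma 3.2 then gives $x\in P_\tau(G)$. ■

### 3.5 Running time

We have $K,\rho=O(L)$, and each gadget or wire has size $O(\tau)$. So the procedure takes $O(\tau L)$ time on a word RAM. Row vertices have degree at most 6, and all other vertices have degree at most 5.

**Theorem 3.6.** *Let $\tau\ge7$ be odd. Given $Q=\{\xi\ge0:A\xi=b\}$ of size $L$, we can construct in $O(\tau L)$ time a graph $G$ of maximum degree at most 6, with edges $e_1,\dots,e_r$, such that $P_\tau(G)$ is empty if and only if $Q$ is. If $Q$ is bounded, then*

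$$x\ \mapsto\ 2^{2L+2}\,\bigl(x(e_1),\dots,x(e_r)\bigr)$$

*is an affine isomorphism from $P_\tau(G)$ onto $Q$.*

*Proof.* Every solution of the scaled system has $\eta_0=2^{-2L}$. It is determined by $\xi=2^{2L}\eta$, which lies in $Q$.

Conversely, let $\xi\in Q$ have all coordinates at most $2^L$. By Lemma 3.3, the corresponding values of all variables lie in $[0,1]$, so they form a solution. This covers every vertex of $Q$, and all of $Q$ if it is bounded. A nonempty $Q$ always has a vertex. Since $x(e_j)=\eta_j/4$, the theorem follows from Lemma 3.5. ■

A linear objective on a bounded $Q$ becomes a weight function supported on $e_1,\dots,e_r$. Thus, for example, an almost-linear time exact algorithm for $P_7$ would give one for linear programming over arbitrary polytopes, with time measured in the bit size of the input.

## 4 Further Hardness Results

P-completeness is with respect to logspace reductions. For fixed $\tau$ the relaxation has polynomial size, so the problems in Sections 4.1 and 4.2 are in P.

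### 4.1 Small certificates

The graph of Section 3 need not have a perfect matching. A homogeneous variant shows that the hardness persists when the MWPM is known in advance.

**Theorem 4.1.** *Fix an odd $\tau\ge7$. Given a graph with binary-encoded integer weights and its unique MWPM $M$, it is P-complete to decide whether $M$ has a small certificate.*

*Proof.* Deciding whether $Q$ is empty is P-complete [13]. Take the system of Lemma 3.3 without the Scaling step. It has a solution in $[0,1]$ with $\eta_0>0$ if and only if $Q\neq\emptyset$.

For each occurrence of a variable, create two 2-gadgets and wire their controls together. Link the first gadgets of each variable cyclically, by wiring $g_1$ of each to $g_2$ of the next.

For each equation $\alpha+\beta=\gamma$ and each $i\in\{1,2\}$, create vertices $p,q$ joined by a wire. Wire $p$ to the gauges $g_i$ of the second gadgets of these occurrences of $\alpha$ and $\beta$. Wire $q$ to the gauge $g_i$ of the second gadget of this occurrence of $\gamma$.

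Let $f(x)$ be the sum over all gadgets of $d(c)+2d(g_1)+2d(g_2)-1$. By Lemma 3.1, $f\ge0$ on $P_\tau(G)$, and $f=0$ exactly on the face $F$ where every gadget is in some state.

On $F$, the wires force all gadgets of one variable into the same state. The degree equations at $p$ and $q$ then give $\alpha+\beta=\gamma$. By Lemma 3.2, every solution in $[0,1]$ arises this way. The zero solution gives a perfect matching $M$. It is the only integral point of $F$, since gauge wires have value at most $1/4$ on $F$.

Let $e_0$ be the wire edge at a gauge belonging to $\eta_0$. Choose integer weights whose objective, up to an additive constant, is

$$x(e_0)-2^{m^2}f(x),\qquad m=|E|.$$

A vertex of $P_\tau(G)$ solves a nonsingular $m\times m$ system with a $0/1$ matrix and an integral right-hand side. So a vertex outside $F$ has $f\ge1/m!$, and its objective is negative. On $F$ the objective equals $\eta_0/4$.

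Perfect matchings are vertices of $P_\tau(G)$, so $M$ is the unique MWPM. It is optimal over $P_\tau(G)$ if and only if $\eta_0=0$ throughout $F$, that is, if and only if $Q=\emptyset$. The construction needs only logarithmic space. ■

### 4.2 Blossoms of size five

For $\tau=5$ only the 1-gadget is available. It exhibits the known failure of half-integrality for pentagons [21, Chapter 30], and this effect can be iterated.

A *chain of depth $j$* consists of 1-gadgets $H^1,\dots,H^j$. For each $i<j$, a new vertex is wired to the gauge of $H^i$ and to the control of $H^{i+1}$. The control of $H^1$ gets no wire. The *output* of the chain is the wire at the gauge of $H^j$.

**Lemma 4.2.** *Let $\tau\ge5$, and let an assembly $G$ contain a chain of depth $j$. For every $x\in P_\tau(G)$, its output has value at least $3^{-j}$. Putting each $H^i$ in state $3^{1-i}$ satisfies the degree equations inside the chain and gives output exactly $3^{-j}$.*

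*Proof.* Let $d_i$ be the value at the gauge of $H^i$, and put $d_0=1$. The control of $H^i$ has value $1-d_{i-1}$, so (2) gives $3d_i\ge d_{i-1}$. The given states attain equality. ■

**Theorem 4.3.** *Fix an odd $\tau\ge5$.*

1. *For every $j\ge1$ there is a graph with $O(\tau j)$ vertices, a perfect matching and $0/1$ weights whose optimum over $P_\tau$ is $1-3^{-j}$.*
2. *Deciding whether $P_\tau(G)\ne\emptyset$ is P-complete.*

*Proof.* (1) Take three new vertices, pairwise joined by wires, and attach the output of a chain of depth $j$ to one of them. Any output value $d\in[0,1]$ extends to these three wires, with values $(1-d)/2$, $(1-d)/2$ and $(1+d)/2$.

Give weight 1 to the second edge of the output wire, which carries $1-d$, and weight 0 to all other edges. By Lemmas 3.2 and 4.2, the optimum is $1-3^{-j}$. Since $H-g_1$ has a perfect matching, giving all gauge wires value 1 and all control wires value 0 extends to a perfect matching of the graph.

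(2) It is P-complete to decide whether a network with binary capacities has a flow of a given value [18]. We use the usual transformation to a transportation problem. Each arc becomes a supplier, with supply equal to its capacity, that may ship to the two ends of the arc. Each node demands its outgoing capacity minus its required net outflow. If some demand is negative, the instance is infeasible and we output a triangle.

Otherwise we have nonnegative supplies $a_p$ and demands $b_q$ with equal totals. Divide them by a power of 3 that exceeds them all. Base conversion is in logspace [14], so we can write each $1-a_p$ and each $b_q$ as a sum of polynomially many terms $3^{-j}$ with $j\ge1$.

For each supplier create a vertex $p$, and attach to it one chain of depth $j$ for each term $3^{-j}$ of $1-a_p$. For each demand create vertices $q,q'$ joined by a wire, and attach to $q'$ the chains for the terms of $b_q$. Join $p$ to $q$ by a *shipping* wire whenever $p$ may ship to $q$.

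Let $x\in P_\tau(G)$. By Lemma 4.2, the shipping wires at $p$ have total value at most $a_p$. The shipping wires at $q$ have the same total as the chain outputs at $q'$, which is at least $b_q$. Since total supply equals total demand, equality holds everywhere, and these wires form a feasible shipment.

Conversely, a feasible shipment and the states in Lemma 4.2 give a point of $P_\tau(G)$, by Lemma 3.2. ■

### 4.3 A growing threshold

**Lemma 4.4.** *Let $k\ge2$, and let $\Gamma$ be a graph on $\nu$ vertices whose degrees satisfy $k\le D_i<\nu/2$. Let $\tau=2k+1$, let $\ell>\tau$ be odd, and put $n=2\nu+1+\ell$. In time polynomial in $n$ we can construct a rational point $x$ such that $x\notin P_\tau(K_n)$ if and only if $\Gamma$ has a $k$-clique.*

*Proof.* Put $\lambda=k-1-1/k$ and $\theta=1/\sum_i(D_i-\lambda)$. Since $D_i-\lambda>1$, we have $\theta<1/\nu$.

The vertices of $K_n$ are a hub $h$, a pair $\{a_i,b_i\}$ for each vertex $i$ of $\Gamma$, and the vertices of an $\ell$-cycle. Define $x$ as follows, with all other edges getting 0.

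- The cycle edges get $1/2$.
- The edges $ha_i$ and $hb_i$ get $\theta(D_i-\lambda)/2$.
- For each edge $ij$ of $\Gamma$, the four edges between pairs $i$ and $j$ get $\theta/4$.
- The edge $a_ib_i$ gets $1-\theta(2D_i-\lambda)/2$, which exceeds $1/2$.

The degree equations hold. Let $S$ be a small odd set. If $S$ meets the cycle or splits two pairs, then $x(\delta(S))\ge1$. Otherwise, let $J$ be the set of pairs contained in $S$.

Suppose $S$ splits exactly one pair, say $a_i\in S$. By parity, $h\notin S$. The vertex $a_i$ sends at most $\theta/2$ to each pair of $J$, while each such pair sends more than $\theta$ to $h$. So again $x(\delta(S))\ge1$.

In the remaining case, $S$ consists of $h$ and the pairs of $J$, with $|J|\le k$. If $J$ spans $e(J)$ edges of $\Gamma$, then

$$x(\delta(S))=1-\theta\sum_{j\in J}(D_j-\lambda)+\theta\Bigl(\sum_{j\in J}D_j-2e(J)\Bigr)=1+\theta\bigl(\lambda|J|-2e(J)\bigr).$$

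For $|J|<k$ this is at least 1, because $2e(J)\le(k-2)|J|\le\lambda|J|$. For $|J|=k$ it is below 1 exactly when $2e(J)>k(k-1)-1$, that is, when $J$ is a clique. ■

**Theorem 4.5.** *Finding an optimal point of $P_\tau(K_n)$ for given integer weights is NP-hard under Turing reductions, even when $n$ is even and $\tau$ is the largest odd integer not exceeding $\sqrt n$. When $\tau$ is a parameter, ETH rules out time $f(\tau)\,I^{o(\tau)}$ for every computable $f$, where $I$ is the input size.*

*Proof.* For a rational polytope with an explicit bound on the bit size of its defining inequalities, separation reduces in oracle-polynomial time to optimization over the same polytope [16, Theorem 6.4.9]. So it suffices to show that testing membership is hard.

Any Clique instance can be brought to the form of Lemma 4.4 without changing $k$. Repeatedly delete a vertex of degree less than $k$, after checking whether its closed neighborhood is a $k$-clique. Unless this decides the instance, take two disjoint copies of what remains. With $\ell=\tau+2$, the second claim now follows from the $f(k)\nu^{o(k)}$ lower bound for Clique under ETH [3].

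For the first claim, begin by adding as many universal vertices as the graph has vertices, and increase $k$ by the same amount. After the preprocessing we then have $\nu\le4k$. Take $\ell=\tau^2-2\nu$. This number is odd, and it exceeds $\tau$ because $\tau^2-\tau=4k^2+2k>8k$. Then $n=\tau^2+1$, as required. ■

## 5 Artificial Vertices

Attaching an artificial pendant vertex to $v$ has the same effect on perfect matchings as deleting $v$. We now determine how many deletions are needed, in the worst case, to do without large blossoms.

Start from the valid state with $M=\emptyset$, $\Omega=\emptyset$ and $y(v)=\max_e w(e)/2$. While there is a small free root blossom, run Edmonds' search from it until one of the following events occurs.

- **Augmentation.** An augmenting path is found. Augment along it. If its other end was a large blossom, remove that blossom from $\Omega$.
- **Freezing.** A large blossom $B$ is formed. Exchange matching and non-matching edges along the even alternating path from the free vertex of the tree to the base of $B$, so that $B$ becomes free. This path may be empty.

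**Lemma 5.1.** *Suppose $G$ has a perfect matching. After each search the state is valid, and every large blossom is a free root blossom with $z=0$. There are at most $n$ searches.*

*Proof.* Assume the claims hold before a search. A free root blossom other than the starting one never enters the tree, since reaching it gives an augmenting path. So the existing large blossoms and their $z$-values do not change during the search.

In an Augmentation, a large blossom that becomes matched is a root with $z=0$. Removing it keeps the state valid, and its children are small. In a Freezing, $B$ has just been formed from small blossoms and has $z(B)=0$. The exchange uses only tight edges and passes through blossoms just as an augmentation does, so the state stays valid.

In both cases, the number of free vertices outside large blossoms decreases. ■

**Theorem 5.2.** *Let $\tau\ge1$ be odd, and let $G$ have a perfect matching and arbitrary real weights. Using at most $n$ Edmonds searches, we can find a set $D$ of at most $n/(\tau+2)$ vertices and a perfect matching of $G-D$ that has a small certificate with laminar support. Whenever $2(\tau+2)$ divides $n$, there is such a graph, with $0/1$ weights, for which no smaller $D$ works, even without laminarity.*

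*Proof.* Run the procedure, and let $D$ be the set of free vertices at the end. They are the bases of disjoint large blossoms, each with at least $\tau+2$ vertices. So $|D|\le n/(\tau+2)$, and $M$ is a perfect matching of $G-D$.

Discard the large blossoms, all of which have $z=0$. If a remaining blossom $B$ meets $D$, then its base is free, so no edge of $M$ leaves $B$. Dissolve $B$ as in [8], by adding $z(B)/2$ to $y(v)$ for all $v\in B$ and dropping $z(B)$. This decreases no value $yz(e)$ and changes none on $M$.

The blossoms that are left are small, nested and disjoint from $D$. Each such $B$ contains $(|B|-1)/2$ edges of $M$. So the dual objective on $G-D$ equals $\sum_{e\in M}yz(e)=w(M)$.

For the lower bound, take disjoint copies of the following graph: two cycles of length $\tau+2$ with edge weights 1, joined by a bridge of weight 0. A perfect matching of one copy must use the bridge, so it has weight $\tau+1$. Putting $1/2$ on both cycles has weight $\tau+2$, and it satisfies (1) by Lemma 2.1.

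If $D$ misses a copy, then replacing the matching on that copy by this fractional point gives a better point of $P_\tau(G-D)$, again by Lemma 2.1. So no perfect matching of $G-D$ has a small certificate. If $D$ contains exactly one vertex of a copy, then $G-D$ has no perfect matching. Hence $D$ contains at least two of the $2(\tau+2)$ vertices of each copy. ■
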